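# Necessary and Sufficient Conditions on Symmetric Matrix PID Gains for Global Regulation of Uncertain Vector Liénard Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The loops of a multivariable PID controller are usually tuned differently, but the known exact gain regions for uncertain second-order nonlinear systems use the same three gains in every channel. We determine the exact region for arbitrary symmetric gain matrices, in every dimension. The plants are $\ddot p=\nabla U(p)+\nabla^2S(p)\dot p+bu$, where only upper bounds $L_1,L_2\ge0$ on the two Hessians and a lower bound $\underline b>0$ on the scalar input gain are known. Apart from positivity conditions and an explicit boundary case, the region is
$$\underline bK_i\preceq\lambda_{\min}(\underline bK_d-L_2I)\,(\underline bK_p-L_1I).$$
For diagonal gains this is a Routh–Hurwitz inequality for every ordered *pair* of loops. In contrast to the scalar-gain case, linear plants do not determine the region: with two loops, they can already overestimate the admissible integral gain by an arbitrarily large factor. Necessity is proved by constructing smooth plants with periodic closed-loop motions.

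## 1. Introduction

Proportional-integral-derivative (PID) control is the standard feedback law of industrial practice (Åström and Hägglund, 2006). In a multi-input multi-output (MIMO) plant, each loop normally receives its own gains. A theory of MIMO PID control should therefore say which tunings can be used together when the channels are coupled by unknown nonlinear forces.

For second-order nonlinear uncertain systems, Zhao and Guo (2017, 2022) gave explicit sufficient gain regions. Xiang and Zhao (2025) considered MIMO plants with conservative position forces. For a class of vector Liénard type, they proved that the Routh–Hurwitz inequality $(\underline bk_p-L_1)(\underline bk_d-L_2)>\underline bk_i$, with positive factors, is exact. Zhao, Zhu and Guo (2026) obtained the same region for scalar nonaffine plants and for affine MIMO plants with symmetric Jacobians. Zhao (2026) found the exact region for uniform exponential regulation of nonaffine MIMO plants with norm-bounded state Jacobians.

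These exact results share two features: the gains are scalars, and the region is determined by the linear plants in the class. For matrix gains, sufficient conditions are available for robots and coupled agents (Kelly et al., 2005; Yuan et al., 2018). Zhao, Zhu and Guo (2026) also show that diagonal gains cannot overcome unrestricted skew-symmetric coupling. To our knowledge, no exact matrix gain region has been obtained for such classes.

In this paper we solve this problem for symmetric gain matrices and vector Liénard plants with one-sided Hessian bounds. There are three contributions. First, we give a closed-form necessary and sufficient condition, without assuming that the gains commute. For decentralized control, it says that the least damped loop limits the integral gain of every loop. Second, we show that this restriction is a nonlinear effect. It can be violated by an arbitrarily large factor while every linear plant is stabilized and every setpoint of every plant is locally exponentially stable. Third, a five-channel example shows that linear tests for diagonal gains also fail in the smaller class of Xiang and Zhao (2025).

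The Lyapunov function used for sufficiency is a matrix version of those in Zhao and Guo (2017) and Xiang and Zhao (2025). The main work lies in necessity, where we design a periodic motion and then fit a convex potential to it. Such fitting goes back to Rockafellar (1966), and Goujaud et al. (2023) used it to produce cycles of the heavy-ball method. The new point is a motion whose error is concentrated in one direction and whose velocity is concentrated in another, with arbitrarily small relative loss.

Section 2 formulates the problem, Section 3 states the results, and Section 4 proves them. Section 5 concludes, and Appendix A contains two technical lemmas.

## 2. Problem Formulation

### 2.1 Notation

We write $|x|$ for the Euclidean norm and $x\cdot y=x^\top y$. For symmetric matrices, $\preceq$ and $\prec$ denote the semidefinite and definite orders, and $\lambda_{\min}$ is the smallest eigenvalue. The subdifferential of a convex function $\Psi$ is $\partial\Psi$. Smooth means $C^\infty$.

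As a parameter $X$ tends to infinity, $\tilde O(X^s)$ means $O(X^s(\log X)^N)$ for some fixed $N$. We write $A\asymp B$ if $A/B$ stays between two positive constants.

### 2.2 The control system

Consider the system in $\mathbb R^n$, $n\ge1$,
$$
\begin{cases}
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+bu,\\
u=K_pe+K_i\int_0^te(s)\,ds+K_d\dot e,\qquad e=y^*-x_1 .
\end{cases}\tag{1}
$$
Here $y^*$ is a constant setpoint, $b\ge\underline b>0$ is an unknown constant, and $K_p,K_i,K_d$ are real symmetric matrices.

Given $L_1,L_2\ge0$, let $\mathcal H_{L_1,L_2}$ consist of all functions
$$
f(x_1,x_2)=\nabla U(x_1)+\nabla^2S(x_1)x_2,\qquad \nabla^2U\preceq L_1I,\quad\nabla^2S\preceq L_2I, \tag{2}
$$
with $U\in C^2(\mathbb R^n)$ and $S\in C^3(\mathbb R^n)$.

We call $(K_p,K_i,K_d)$ *admissible* if, for every $f\in\mathcal H_{L_1,L_2}$, every $b\ge\underline b$, every setpoint and every initial state, the solution of (1) exists for all $t\ge0$ and satisfies $x_1(t)\to y^*$ and $x_2(t)\to0$.

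**Remark 1.** The form (2) is the one derived by Xiang and Zhao (2025, Remark 3) for their class $\mathcal G_{L_1,L_2}\subset\mathcal H_{L_1,L_2}$. That class additionally requires $\|\nabla^2S\|\le L_2$, and $\partial f/\partial x_1\preceq L_1I$ at every velocity. Since this Jacobian is symmetric and affine in $x_2$, the latter requirement forces $\nabla^2S$ to be constant. The class $\mathcal H_{L_1,L_2}$ allows the damping to depend on position.

## 3. The Main Results

Define
$$
K=\underline bK_p-L_1I,\qquad J=\underline bK_i,\qquad D=\underline bK_d-L_2I,\qquad \mu=\lambda_{\min}(D).
$$

**Theorem 1.** *A triple of symmetric gain matrices is admissible if and only if both of the following hold:*

*(C1) $K\succ0$, $D\succ0$ and $0\prec J\preceq\mu K$;*

*(C2) no eigenvector $\xi$ of $K$ satisfies both $D\xi=\mu\xi$ and $J\xi=\mu K\xi$.*

*Moreover, if $K,D,J\succ0$ and $J\not\preceq\mu K$, then for some smooth $f\in\mathcal H_{L_1,L_2}$ and some setpoint, system (1) with $b=\underline b$ has a nonconstant periodic solution.*

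Condition (C2) concerns only the boundary, since it is automatic when $J\prec\mu K$. For scalar gains, the theorem gives the region of Xiang and Zhao (2025). For separately tuned loops it takes the following form.

**Corollary 1.** *Let the gains be diagonal, with entries $k_{p,j},k_{i,j},k_{d,j}$. They are admissible if and only if $k_{i,j}>0$ and $\underline bk_{d,j}>L_2$ for all $j$, and*
$$
(\underline bk_{p,l}-L_1)(\underline bk_{d,j}-L_2)\ \ge\ \underline bk_{i,l}\qquad\text{for all }j,l, \tag{3}
$$
*with strict inequality when $j=l$.*

**Remark 2.** For positive definite $K,D,J$, the inequality in (C1) says that
$$(\xi^\top K\xi)(\eta^\top D\eta)\ge\xi^\top J\xi\qquad\text{for all unit vectors }\xi,\eta.$$
The two directions are independent. In a harmonic oscillation, error and velocity are distributed over directions in the same way. A nonlinear plant can instead charge the integrator while resting in direction $\xi$, and then spend that energy on a fast vibration in direction $\eta$. The proof shows that this mechanism attains the bound.

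We next compare the exact region with the linear test. A plant in (2) is called *linear* if $U$ and $S$ are polynomials of degree at most two.

**Proposition 1.**

*(i) Let $n=2$, $N>1$, $K=\operatorname{diag}(1,N^2)$, $D=\operatorname{diag}(N^2,1)$ and $J=kI$. For $0<k<N^2$ and all $b\ge\underline b$, every linear plant in $\mathcal H_{L_1,L_2}$ is stabilized, and every setpoint of every plant in $\mathcal H_{L_1,L_2}$ is locally exponentially stable. However, the gains are admissible if and only if $0<k\le1$.*

*(ii) For $n=5$ there are diagonal gains that stabilize every linear plant in $\mathcal H_{L_1,L_2}$ for all $b\ge\underline b$, but give a nonconstant periodic solution for $b=\underline b$ and some smooth, globally Lipschitz plant $f=\nabla U(x_1)+L_2x_2$ in $\mathcal G_{L_1,L_2}$.*

**Remark 3.** The plants constructed for Theorem 1 have large stiffness and damping in some regions, as the one-sided bounds (2) permit. Proposition 1(ii) shows that the linear test can fail even with constant damping. We do not determine the exact matrix region for the smaller class $\mathcal G_{L_1,L_2}$.

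## 4. Proofs of the main results

### Proof of Theorem 1

**Sufficiency.** If $b=\theta\underline b$ with $\theta>1$, then $K,D$ are replaced by matrices $\succeq\theta K$ and $\succeq\theta D$, and $J$ is replaced by $\theta J$. Condition (C1) then holds strictly. It therefore suffices to treat $b=\underline b$.

Put $y=x_1-y^*$, $z=\dot y$ and $x=\int_0^ty\,ds-J^{-1}\nabla U(y^*)$. Define the convex functions
$$
\begin{aligned}
\Phi(y)&=\tfrac{L_1}2|y|^2-U(y^*+y)+U(y^*)+\nabla U(y^*)\cdot y,\\
\Psi(y)&=\tfrac{L_2}2|y|^2-S(y^*+y)+S(y^*).
\end{aligned}
$$
They satisfy $0\le\Phi\le y\cdot\nabla\Phi$ and $\Psi\le y\cdot\nabla\Psi$. The closed loop is
$$\dot x=y,\qquad\dot y=z,\qquad\dot z=-(D+\nabla^2\Psi)z-Ky-\nabla\Phi-Jx .$$
Consider
$$
\begin{aligned}
V={}&\tfrac12|z+\mu y|^2+\tfrac1{2\mu}(y+\mu x)^\top J(y+\mu x)\\
&+\tfrac12y^\top\big[K-\mu^{-1}J+\mu(D-\mu I)\big]y+\Phi+\mu(y\cdot\nabla\Psi-\Psi).
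\end{aligned}
$$
Each term is nonnegative, and differentiation gives
$$\dot V=-z^\top(D-\mu I)z-z^\top\nabla^2\Psi\,z-y^\top(\mu K-J)y-\mu\,y\cdot\nabla\Phi\le0 .$$
Thus $\dot y+\mu y$ and $\dot x+\mu x$ are bounded. Hence every solution is bounded and exists for all $t\ge0$.

On a bounded complete trajectory with $\dot V\equiv0$, we have
$$Dz=\mu z,\qquad\nabla^2\Psi\,z=0,\qquad Jy=\mu Ky,\qquad\Phi(y)=0,$$
and so $\nabla\Phi(y)=0$. It follows that $r=\ddot y+Ky$ satisfies $\dot r=-\mu r$. Boundedness on $\mathbb R$ gives $r=0$.

Consequently $y$ is a sum of harmonics of distinct positive frequencies, with coefficients in the eigenspaces of $K$. Each coefficient lies in the kernels of both $D-\mu I$ and $\mu K-J$, so it vanishes by (C2). LaSalle's invariance principle now gives $(y,z)\to0$.

**Necessity: linear obstructions.** Let $W,R$ be smooth, with $\nabla^2W\succeq K$ and $\nabla^2R\succeq D$, and consider
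$$
\dot x=y-y^*,\qquad\dot y=v-\nabla R(y),\qquad\dot v=-\nabla W(y)-Jx. \tag{4}
$$
For any solution of (4), $x_1=y$ solves (1) with $b=\underline b$ and
$$
\begin{aligned}
U(y)&=\tfrac{\underline b}2(y-y^*)^\top K_p(y-y^*)-W(y)-x(0)^\top Jy,\\
S(y)&=\tfrac{\underline b}2y^\top K_dy-R(y).
\end{aligned}
$$
These functions satisfy (2). It therefore suffices to find a solution of some system (4) with $y\not\to y^*$. In the next three cases we take $y^*=0$.

If $J\not\succ0$, the symmetric matrix $s^3I+s^2D+sK+J$ has a null vector $\xi\ne0$ for some $s\ge0$. Then $y=e^{st}\xi$ solves (4), with $R=\frac12y^\top Dy$ and with $W$ equal to $\frac12y^\top Ky$ plus a linear term. So assume $J\succ0$.

For a unit vector $\xi$, put $a=\xi^\top K\xi$, $d=\xi^\top D\xi$ and $k=\xi^\top J\xi$. Unless $a>0$, $d>0$ and $ad\ge k$, there are positive numbers $a'>a$ and $d'>d$ with $a'd'=k$. Set $r_1=(a'I-K)\xi$, $r_2=(J/a'-D)\xi$ and
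$$K'=K+\frac{r_1r_1^\top}{a'-a},\qquad D'=D+\frac{r_2r_2^\top}{d'-d}.$$
Then $K'\xi=a'\xi$ and $J\xi=a'D'\xi$. Hence $y=\xi\cos(\sqrt{a'}\,t)$ solves (4) with constant Hessians $K',D'$. This shows that $K,D\succ0$ is necessary, and it settles (C1) and the last assertion for $n=1$.

If (C1) holds but (C2) fails, with $K\xi=\omega^2\xi$, then $y=\xi\cos\omega t$ solves (4) with constant Hessians $K,D$.

**Necessity: the nonlinear obstruction.** It remains to treat $n\ge2$, $K,D,J\succ0$ and $J\not\preceq\mu K$. Choose $\varepsilon>0$ such that $\hat K=K+2\varepsilon I$ and $\hat D=D+2\varepsilon I$ still satisfy $J\not\preceq\lambda_{\min}(\hat D)\hat K$.

We shall construct a smooth $W$ with $\nabla^2W\succeq\hat K$, a convex $\Psi:\mathbb R^n\to\mathbb R$, a setpoint $y^*$, and periodic $C^1$ functions satisfying
$$
\dot x=y-y^*,\qquad\dot v=-\nabla W(y)-Jx,\qquad q:=v-\dot y-\hat Dy\in\partial\Psi(y). \tag{5}
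$$
With $\chi(t)=(1-\cos\pi t)/2$, the motion will also have the following property.

**(P)** On $[0,1]$ we have $y(t)=\chi(t)y(1)$ with $y(1)\ne0$, and the point $y(1/2)$ is visited only once per period.

Lemma A2 then gives a smooth system (4) with a nonconstant periodic solution, which completes the proof.

*Step 1: coordinates and the potential $W$.* Choose vectors $\xi,\eta$ such that
$$\xi^\top J\xi=1,\qquad ad<1,\qquad\text{where } a=\xi^\top\hat K\xi,\quad d=\eta^\top\hat D\eta/|\eta|^2 .$$
After a small perturbation of $\eta$, they are linearly independent and $\xi^\top J\eta\ne0$. Fix $\lambda\in(0,1/10)$ so small that, with $g=1-\lambda$,
$$\beta_0:=g(1-4\lambda)/d-a-\lambda>0. \tag{6}$$
Rescale $\eta$ so that $\xi^\top J\eta=g$, and put $\zeta=\xi-\eta$.

The motion will lie in the plane $y=\alpha\zeta+h\eta$. Extend the coordinates $\alpha,h$ to linear functions on $\mathbb R^n$. For a vector $q$, write $q_\alpha=q\cdot\zeta$ and $q_h=q\cdot\eta$. Thus $\xi$ has coordinates $(1,1)$, while $(J\xi)_\alpha=\lambda$ and $(J\xi)_h=g$.

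Let $X$ be large, and set
$$T=(\log X)^2,\qquad\sigma=T^{-4},\qquad\tau=T+2.$$
All asymptotic estimates refer to $X\to\infty$ and are uniform in the parameters $\beta,y^*,x_0$ introduced below.

Take a smooth convex function $\phi$ with $\phi(s)=0$ for $s\le0$ and $\phi'(s)=gs/\sigma$ for $s\ge\sigma/2$. Define
$$c_+=\frac{1-2\lambda}{\lambda},\qquad c_-=\frac{2\lambda}{1-\lambda},\qquad\ell_+=h-c_+\alpha,\qquad\ell_-=c_-\alpha-h .$$
For $\beta\in[0,1/d]$, let
$$
\begin{aligned}
W_0&=\tfrac12y^\top\hat Ky+\tfrac1{2\lambda}\big(\lambda\alpha+T^2(h-\alpha)\big)^2+\tfrac\beta2\alpha^2,\\
W&=W_0+X\phi(\ell_+)+X\phi(\ell_-).
\end{aligned}
$$
The last two terms are steep walls through the origin. We have $\nabla^2W\succeq\hat K$, $\nabla W(0)=0$, and
$$
\nabla W(\xi)=T^2\nabla(h-\alpha)+O(1),\qquad\xi\cdot\nabla W(\xi)=a+\lambda+\beta. \tag{7}
$$

*Step 2: a transit from $0$ to $\xi$.* For $c\in\{c_+,c_-\}$, put $\ell=h-(1-2\lambda)-c(\alpha-\lambda)$. On $[0,\tau]$, consider the relation
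$$
\dot q=-\ddot y-\hat D\dot y+XJ\xi-X\phi'(\ell)\nabla\ell+r. \tag{8}
$$
The remainder $r$ is assumed to have two properties: $r_h$ is an affine function of $(t,y,\int_0^ty)$, and $r=\tilde O(1)$ as long as $y=O(1)$.

Define a $C^1$ path in four stages.

- **(a)** On $[0,1]$, let $(\alpha,h)=\chi(t)(\lambda,2\lambda)$. Rest during $[1,2]$.
- **(b)** On $[2,T]$, keep $\alpha=\lambda$ and let $h$ solve the equation $\dot q_h=0$. The point falls along $\eta$ and bounces on the wall.
- **(c)** On $[T,T+X^{-1/4}]$, let $\alpha=\lambda+(1-3\lambda)\chi(X^{1/4}(t-T))$. Continue to impose $\dot q_h=0$ until the time $t_1$ at which $c(\alpha-\lambda)=\lambda$. Then impose $\ddot h=-X^{3/4}$ until $\dot h=0$. Once a coordinate has finished its motion, hold it fixed until time $T+1$.
- **(d)** On $[T+1,\tau]$, move straight to $(1,1)$ with the time profile $\chi$.

Lemma A1 shows that, for large $X$, this path is well defined and has the following properties.

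**(T1)** $0\le\alpha\le h\le1$, and $h-\alpha\ge c_0\min\{|y|,|y-\xi|\}$ with $c_0>0$ independent of $X$.

**(T2)** $\alpha(s)<\alpha(t)$ implies $q_\alpha(s)\le q_\alpha(t)$, and $h(s)<h(t)$ implies $q_h(s)\le q_h(t)$.

**(T3)** $q(t)-q(s)=O(XT)$, $\max\ell=O(T^{-2})$, $\int_0^\tau\phi'(\ell)\,dt=O(T)$, and
$$\int_0^\tau|\dot y|^2dt=Xg(1-4\lambda)/d+o(X).$$

*Step 3: closing the cycle.* Take parameters with $|y^*|\le3|\xi|/X$ and $|x_0|\le T^2$. Set
$$x(t)=-X\xi+x_0+\int_0^t(y-y^*)\,ds,\qquad v(t)=-\int_0^t(\nabla W(y)+Jx)\,ds,$$
and define $q$ as in (5). The path $y$ has total duration $\mathcal T=2\tau+2X+X^2$ and consists of:

1. the transit from $0$ to $\xi$ with $c=c_+$;
2. a rest at $\xi$ of length $2X$;
3. a return to $0$, along which $\xi-y$ is the transit with $c=c_-$;
4. a rest at $0$ of length $X^2$.

On the first transit, $\ell=\ell_+$, and we use (8) with $r=-\nabla W_0(y)-J(x+X\xi)$. On the return, $\ell(\xi-y)=\ell_-(y)$, and we use (8) for the pair $(\xi-y,-q)$ with $r=\nabla W_0(y)+J(x-X\xi)$. Both remainders have the required properties. By (T1), the other wall is inactive in each case, so (8) agrees with the definitions of $v$ and $q$.

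Since $\nabla\alpha\cdot\eta=0$, the path does not depend on $\beta$. It depends continuously, in $C^1$, on $(y^*,x_0)$. Its time average is
$$\bar y=\big(2X\xi+O(T)\big)/\mathcal T. \tag{9}$$
We choose $\beta$ to satisfy
$$
\int_0^{\mathcal T}(y-\bar y)\cdot\nabla W(y)\,dt=\int_0^{\mathcal T}|\dot y|^2dt. \tag{10}
$$
Because $\ell_\pm$ are linear, each wall contributes $X\int\ell_\pm\phi'(\ell_\pm)\,dt=O(X/T)$ to $\int y\cdot\nabla W\,dt$. The term containing $\bar y$ is $\tilde O(1)$, and so is the contribution of $W_0$ during the transits. By (7) and (T3), equation (10) is therefore the affine equation
$$2X(a+\lambda)+\beta\,(2X+o(X))=2Xg(1-4\lambda)/d+o(X).$$
Its solution is $\beta=\beta_0+o(1)$. This lies in $(0,1/d)$ by (6), and it is continuous in the parameters.

Next let $\tilde x(t)=-X\xi+x_0+\int_0^t(y-\bar y)\,ds$. On each rest interval, $\tilde x$ is affine, with endpoint values $\pm X\xi+x_0+O(T)$, one of each sign. Its average over $[0,\mathcal T]$ is therefore $x_0+O(T)$. The average of $\nabla W(y)$ is $o(1)$. Hence the continuous map
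$$(y^*,x_0)\longmapsto\Big(\bar y,\ x_0-\frac1{\mathcal T}\int_0^{\mathcal T}\big(\tilde x+J^{-1}\nabla W(y)\big)dt\Big)$$
has second component $O(T)$ and sends the product of the two parameter balls into itself.

By Brouwer's theorem it has a fixed point. At this point $y^*=\bar y$, $x_0=O(T)$, and $x,y,v$ extend to periodic $C^1$ functions. Integration by parts and (10) give
$$
\int_0^{\mathcal T}q\cdot\dot y\,dt=\int_0^{\mathcal T}\big[(y-y^*)\cdot\nabla W+\dot x\cdot Jx-|\dot y|^2\big]dt=0. \tag{11}
$$
Property (P) also holds. Indeed, $y(1/2)$ has coordinates $(\lambda/2,\lambda)$, the outward transit has $\alpha\ge\lambda$ after time $1$, and the return has $h\le\alpha$.

*Step 4: the potential $\Psi$.* Let $Q$ be the parallelogram $0\le\alpha,h\le1$ in the plane of motion. By (T2), on each transit the pairs $(\alpha,q_\alpha)$ and $(h,q_h)$ form monotone graphs over $[0,1]$. Integrate a selection of each graph and add the two primitives. This gives convex Lipschitz functions on $Q$: $\Psi_+$ for the outward transit and $\Psi_-$ for the return. They satisfy $\Psi_\pm(0)=0$ and
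$$\Psi_\pm(z)\ge\Psi_\pm(y(t))+q(t)\cdot(z-y(t)),\qquad z\in Q,$$
during the respective transit. There $\frac d{dt}\Psi_\pm(y)=q\cdot\dot y$ almost everywhere, so (11) yields $\Psi_+(\xi)=\Psi_-(\xi)$.

The average of $x$ over the rest at $\xi$ is $O(T)$. Thus (7) gives
$$q(\tau)-q(\tau+2X)=2XT^2\,\nabla(h-\alpha)+O(XT).$$
Together with (T3), this shows that
$$\Psi_+-\Psi_--2XT^2(h-\alpha)$$
has Lipschitz constant $O(XT)$ on $Q$. It vanishes at $0$ and at $\xi$. By (T1), for large $X$ we therefore have $\Psi_+\ge\Psi_-$ along the outward transit and $\Psi_-\ge\Psi_+$ along the return. Hence $\Psi_0=\max\{\Psi_+,\Psi_-\}$ satisfies
$$
\Psi_0(z)\ge\Psi_0(y(t))+q(t)\cdot(z-y(t)),\qquad z\in Q, \tag{12}
$$
during both transits.

During the rest at $\xi$ we have $\ddot q=-J(\xi-y^*)$, and during the rest at $0$ we have $\ddot q=Jy^*$. By (9), both $J(\xi-y^*)$ and $Jy^*$ have positive $\alpha$- and $h$-components. The right side of (12) is therefore convex in $t$ on each rest interval. Since (12) holds at the endpoints, it holds throughout.

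Finally, for $z\in\mathbb R^n$, let $\Psi(z)$ be the maximum over $t$ of the right side of (12). Then $\Psi$ is convex and $q(t)\in\partial\Psi(y(t))$ for all $t$. This establishes (5) and (P). ∎

### Proof of Corollary 1

For diagonal matrices, (C1) is equivalent to the stated positivity conditions and (3). The kernels of $D-\mu I$ and $\mu K-J$ are spanned by coordinate vectors, which are eigenvectors of $K$. Under (C1), these kernels share the $j$th coordinate vector exactly when $K_{jj}D_{jj}=J_{jj}$. Thus (C2) is strictness in (3) for $j=l$. ∎

### Proof of Proposition 1

Let $K,D,J\succ0$, and suppose that
$$(w^*Kw)(w^*Dw)>w^*Jw\qquad\text{for all unit }w\in\mathbb C^n. \tag{13}$$
Any closed-loop eigenvalue $s$ of a linear plant satisfies, for some unit $w$,
$$s^3+(w^*D'w)s^2+(w^*K'w)s+\theta\,w^*Jw=0,$$
where $\theta=b/\underline b\ge1$, $K'\succeq\theta K$ and $D'\succeq\theta D$. This real cubic is Hurwitz by (13). So all linear plants are stabilized, including the linearization of any plant (2) at any setpoint.

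(i) Since $D=N^2K^{-1}$, the Cauchy–Schwarz inequality gives (13) for $0<k<N^2$. The admissible range follows from Corollary 1.

(ii) Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C^2$. For small $c>0$, put
$$\delta=c^2/18,\qquad K=3I,\qquad D=\operatorname{diag}(1,\delta,\delta,\delta,\delta),\qquad J=2D.$$
Then (13) holds. Let $y(t)=(c\cos t,e^{2it},e^{3it})$, let $x$ be its primitive with mean zero, and let $W_0=2y_0^2+2|y_1|^2+\frac92|y_2|^2$. Then
$$
r:=-\ddot y-D\dot y-Jx-\nabla W_0(y)=\big(-3c\cos t-c\sin t,\ -i\delta e^{2it},\ -\tfrac73i\delta e^{3it}\big).
$$
The mean of $r\cdot\dot y$ is $c^2/2-9\delta=0$.

The curve $y$ is embedded even for $c=0$, so for small $c$ it has a tubular neighborhood of uniform radius. Let $t(z)$ be the parameter of the point of the curve nearest to $z$. The function
$$W_1(z)=\int_0^{t(z)}r\cdot\dot y\,ds+r(t(z))\cdot\big(z-y(t(z))\big)$$
is well defined and smooth in this neighborhood, and $\nabla W_1(y(t))=r(t)$. Multiply it by a cutoff equal to one near the curve. The result has compact support and $C^2$ norm $O(c)$.

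For small $c$, the function $W=W_0+W_1$ therefore has a bounded Hessian satisfying $\nabla^2W\succeq3I$. The curve $y$ solves (4) with $R=\frac12y^\top Dy$ and $y^*=0$. The corresponding plant has $S=\frac{L_2}2|y|^2$, as required. ∎

## 5. Conclusion

We have determined all symmetric matrix PID gains that globally regulate the vector Liénard class (2). For decentralized control, the Routh–Hurwitz inequality must hold across loops as well as within them, and linear plants can miss this requirement by an unbounded factor. Exact regions for nonsymmetric gains, for constant damping, and under prescribed two-sided Hessian bounds remain to be found.

## Appendix A. Technical Lemmas

**Lemma A1.** *For large $X$, the path (a)–(d) is well defined and satisfies (T1)–(T3).*

**Proof.** The components of (8) are
$$
\begin{aligned}
\dot q_h&=-\eta\cdot(\ddot y+\hat D\dot y)+X(g-\phi'(\ell))+r_h,\\
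\dot q_\alpha&=-\zeta\cdot(\ddot y+\hat D\dot y)+X(\lambda+c\phi'(\ell))+r_\alpha .
\end{aligned}\tag{14}
$$
The time $t_1$ exists because $\lambda<c(1-3\lambda)$. Put
$$m=|\eta|^2,\qquad w=\ell-\sigma,\qquad P(w)=\phi(\sigma+w)-\phi(\sigma)-gw.$$
On $[2,t_1]$, the equation $\dot q_h=0$ reads
$$m\ddot w+md\,\dot w+XP'(w)=F+r_h, \tag{15}$$
where $F$ is a fixed linear combination of $\dot\alpha$ and $\ddot\alpha$.

We have $P(w)=gw^2/(2\sigma)$ for $w\ge-\sigma/2$. Convexity gives $wP'\ge P$ everywhere and $P\ge g|w|/4$ for $w\le-\sigma/2$. In particular, $P\ge gw^2/8$ for $|w|\le2$.

*Stage (b).* Here $F=0$. The energy $E=\frac m2\dot w^2+XP(w)$ satisfies
$$E(2)=Xg(1-4\lambda)+o(X),\qquad\dot E=-md\,\dot w^2+r_h\dot w. \tag{16}$$
As long as $|w|\le2$, we have $r_h=\tilde O(1)$ and $w\dot w=O(X^{-1/2})E$. Thus $H=E+\frac{md}2w\dot w$ equals $(1+o(1))E$, and
$$
\dot H=-\tfrac{md}2\dot w^2-\tfrac d2XwP'-\tfrac{md^2}2w\dot w+r_h\big(\dot w+\tfrac d2w\big)\le-\tfrac d4H+\tilde O(1).
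$$
Consequently
$$E(t)\le(1+o(1))E(2)e^{-d(t-2)/4}+\tilde O(1)\le gX. \tag{17}$$
This gives $w\le\sqrt{2\sigma}$ and $\dot w=O(X^{1/2})$.

We also have $w\ge w(2)>-2$. Indeed, $m\ddot w+md\dot w=gX+\tilde O(1)$ during the first fall, so $w$ increases until $\ell=0$, which takes time $O(X^{-1/2})$. By Cauchy–Schwarz, $\int\dot w^2dt$ over this fall is at least a constant times $X^{1/2}$. Since $\dot E\le-\frac{md}2\dot w^2+\tilde O(1)$, we have $E<E(2)$ for the rest of stage (b). Thus $w$ cannot return to $w(2)$.

Hence $|w|<2$ persists, and these estimates hold on all of $[2,T]$. In particular,
$$2\lambda\le h\le1-2\lambda+o(1)\qquad\text{on }[2,T]. \tag{18}$$

*Stage (c).* We claim that
$$w=\tilde O(X^{-1/2}),\qquad\dot w=\tilde O(1),\qquad\ddot w=\tilde O(X^{1/2})\qquad\text{on }[T-1,t_1]. \tag{19}$$
On $[T-1,T]$ this follows from (15) and (17), since $T=(\log X)^2$.

On $(T,t_1]$ we have $F=O(X^{1/2})$ and $\dot F=O(X^{3/4})$. Put $\kappa=gX/\sigma$ and
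$$E_1=m\dot w^2+\kappa(w-F/\kappa)^2.$$
Then $E_1(T^+)=\tilde O(1)$. While $|w|<\sigma/2$, equation (15) gives
$$\dot E_1\le2|\dot w||r_h|+2|w-F/\kappa||\dot F|\le\tilde O(X^{1/4})\sqrt{E_1}.$$
The interval has length at most $X^{-1/4}$, so $E_1=\tilde O(1)$. This keeps $|w|<\sigma/2$ and proves (19).

It follows that $h=1-2\lambda+c(\alpha-\lambda)+o(1)$ on $[T,t_1]$. Moreover, $\dot h\asymp X^{1/4}$ on the part of this interval where $c(\alpha-\lambda)\ge\lambda/2$. With (18), we obtain
$$h(2)\le h(t)\le h(t_1)=1-\lambda+o(1)\qquad\text{on }[2,t_1]. \tag{20}$$

The braking that starts at $t_1$ lasts a time $\asymp X^{-1/2}$ and changes $h$ by $o(1)$. During it, $\ddot w=-(1+o(1))X^{3/4}$ and $w\le\tilde O(X^{-1/2})$. Hence
$$\dot q_h\ge mX^{3/4}-\tilde O(X^{1/2})>0.$$
At its end, $-w\asymp X^{-1/4}$, and $w$ is nonincreasing for the rest of stage (c). In that remaining part, $-XP'(w)\ge X^{3/4}$ and $\ddot y=O(X^{1/2})$, so again $\dot q_h>0$.

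*Stages (a) and (d).* The endpoints of the two straight segments are $(0,0)$, $(\lambda,2\lambda)$, $(1-2\lambda,1-\lambda+o(1))$ and $(1,1)$. At each of them $\ell\le0$, because $c_-\le c\le c_+$. Hence $\dot q_h=gX+\tilde O(1)>0$ in both stages.

*Verification of (T1)–(T3).* In stages (b) and (c), we have $h-\alpha\ge\lambda/2$ and $h<1$. Together with the two straight segments, this gives (T1).

Both $h$ and $q_h$ are nondecreasing on $[0,2]$ and on $[t_1,\tau]$. In between, $q_h$ is constant and (20) holds. This proves (T2) for $h$.

The coordinate $\alpha$ is nondecreasing, and it is constant on $[1,T]$. Outside $[2,T-1]$ we have $\dot y,\ddot y=o(X)$, so $\dot q_\alpha>0$. For $t\in[2,T-1]$, integration of (14) shows that both $q_\alpha(t)-q_\alpha(1)$ and $q_\alpha(T)-q_\alpha(t)$ are at least $\lambda X-O(X^{1/2})>0$. Thus $q_\alpha(1)\le q_\alpha\le q_\alpha(T)$ on $[1,T]$, which proves (T2) for $\alpha$.

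Finally, $\ell\le\sigma+\sqrt{2\sigma}=O(T^{-2})$ throughout. Integrating $\dot q_h=0$ gives $\int_2^T\phi'(\ell)\,dt=O(T)$, and elsewhere $0\le\phi'(\ell)\le2g$. The bound on $q(t)-q(s)$ then follows from (8). In stage (b), $|\dot y|^2=m\dot w^2$, so (16) and (17) give
$$d\int_2^T|\dot y|^2dt=Xg(1-4\lambda)+o(X).$$
The other stages contribute $o(X)$. This proves (T3). ∎

**Lemma A2.** *Suppose that (5) has a $\mathcal T$-periodic $C^1$ solution with property (P), where $W$ is smooth, $\nabla^2W\succeq\hat K$, and $\Psi:\mathbb R^n\to\mathbb R$ is convex. Then some system (4), with smooth potentials whose Hessians are bounded below by $K$ and $D$, has a periodic solution with nonconstant $y$.*

**Proof.** *Local smoothing.* Put $\tilde\Psi=\Psi+\frac\varepsilon2|\cdot|^2$, $p=q+\varepsilon y$, and
$$A_t(z)=\tilde\Psi(y(t))+p(t)\cdot(z-y(t)).$$
Then
$$A_t(y(s))\le\tilde\Psi(y(s))-\tfrac\varepsilon2|y(s)-y(t)|^2. \tag{21}$$
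By (P), the orbit near $y_\circ=y(1/2)$ is a straight segment, traversed smoothly with nonzero speed. Take orthonormal coordinates $(z_1,z_\perp)$ with this segment on the first axis. Along it, $p$ is a smooth function of $z_1$, and $\tilde\Psi(z_1,0)$ has derivative $p_1$ and second derivative at least $\varepsilon$. For large $\Lambda$, the smooth function
$$G(z)=\tilde\Psi(z_1,0)+p_\perp(z_1)\cdot z_\perp+\Lambda|z_\perp|^2$$
is therefore convex on a ball $B_1$ about $y_\circ$ that meets the orbit only in this segment.

For a smaller concentric ball $B_2$, let $\Psi_1$ be the supremum of all the $A_t$ and of all tangent affine functions of $G$ at points of $B_2$. If $B_2$ is small enough, then for every $t$:

- $A_t\le G$ on $B_2$;
- each of the added tangent functions is at most $\tilde\Psi(y(t))$ at $y(t)$.

For $y(t)\in B_1$, both facts follow from the convexity of $G$, since $A_t$ is tangent to $G$. For $y(t)\notin B_1$, they follow by continuity from the uniform gap in (21).

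Thus $\Psi_1$ is convex and globally Lipschitz, equals $G$ on $B_2$, and satisfies $p(t)\in\partial\Psi_1(y(t))$ for all $t$. With $R_0=\Psi_1+\frac12y^\top(D+\varepsilon I)y$, we have $v-\dot y\in\partial R_0(y)$.

*Controlling the return point.* Choose $t_a<1/2<t_b$ with $y([t_a,t_b])\subset B_2$. Choose a ball $B_3\subset B_2$ about $y_\circ$ that is visited only during $(t_a,t_b)$ in each period.

Add functions $\psi_W,\psi_R\in C_c^\infty(B_3)$ to $W$ and $R_0$. The original motion remains a solution on $[t_b-\mathcal T,t_a]$. For small perturbations, continue it on $[t_a,t_b]$ by the smooth equation (4) in $B_2$.

We claim that the first variation of the state at $t_b$, as a linear function of $(\psi_W,\psi_R)$, is onto $\mathbb R^{3n}$. Otherwise there is a nonzero solution of the adjoint system
$$\dot\pi_x=J\pi_v,\qquad\dot\pi_y=-\pi_x+\nabla^2R_0\,\pi_y+\nabla^2W\pi_v,\qquad\dot\pi_v=-\pi_y$$
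such that
$$\int_{t_a}^{t_b}\big(\pi_y\cdot\nabla\psi_R(y)+\pi_v\cdot\nabla\psi_W(y)\big)\,dt=0$$
for all $\psi_W,\psi_R$. The values and normal derivatives of these functions along the segment can be prescribed independently. Hence, near $t=1/2$, we have $\pi_v=c_1\dot y$ and $\pi_y=c_2\dot y$ with constants $c_1,c_2$.

The third adjoint equation now gives $c_1\chi''=-c_2\chi'$ on an interval, so $c_1=c_2=0$. The second gives $\pi_x=0$. This is a contradiction, and the claim follows.

We can therefore choose perturbations depending linearly on $\vartheta\in\mathbb R^{3n}$ such that the difference $\Gamma(\vartheta)$ between the states at $t_b$ and $t_b-\mathcal T$ is $\vartheta+o(|\vartheta|)$. Fix $\rho>0$ so small that, for $|\vartheta|\le\rho$:

- the continuation stays in $B_2$;
- the perturbations have Hessians of norm at most $\varepsilon$;
- $|\Gamma(\vartheta)-\vartheta|\le\rho/2$.

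*Global smoothing.* Mollify $\Psi_1$ to obtain a smooth convex $\Psi_\delta$ with $|\Psi_\delta-\Psi_1|\le\delta$. Adding the two subgradient inequalities gives
$$(\nabla\Psi_\delta(z)-p)\cdot(z-y)\ge-2\delta\qquad\text{whenever }p\in\partial\Psi_1(y).$$
For each $\vartheta$, solve (4) with $\Psi_\delta$ in place of $\Psi_1$, starting from the same state at $t_b-\mathcal T$. As long as it has norm at most one, the difference $\Delta$ between this solution and the motion above satisfies
$$\tfrac d{dt}|\Delta|^2\le C|\Delta|^2+4\delta,$$
with $C$ independent of $\delta$ and $\vartheta$. By Gronwall's inequality, $\Delta\to0$ uniformly as $\delta\to0$.

For small $\delta$, the new return difference $\Gamma_\delta$ is therefore continuous and satisfies $|\vartheta-\Gamma_\delta(\vartheta)|\le\rho$ for $|\vartheta|\le\rho$. Brouwer's theorem gives a zero of $\Gamma_\delta$, and hence a periodic solution. Its component $y$ is nonconstant, because it is close to the original one on $[t_b-\mathcal T,t_a]$. The potentials $W+\psi_W$ and $\Psi_\delta+\frac12y^\top(D+\varepsilon I)y+\psi_R$ satisfy the required Hessian bounds. ∎

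## References

Åström, K.J. and Hägglund, T. (2006). *Advanced PID Control*. ISA.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Kelly, R., Santibáñez, V., and Loría, A. (2005). *Control of Robot Manipulators in Joint Space*. Springer.

Rockafellar, R.T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17, 497–510.

Xiang, T. and Zhao, C. (2025). Necessary and sufficient PID gain regions for global stabilization of uncertain second-order MIMO nonlinear systems. arXiv:2512.02452.

Yuan, S., Zhao, C., and Guo, L. (2018). Uncoupled PID control of coupled multi-agent nonlinear uncertain systems. *Journal of Systems Science and Complexity*, 31, 4–21.

Zhao, C. (2026). Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130.

Zhao, C. and Guo, L. (2017). PID controller design for second order nonlinear uncertain systems. *Science China Information Sciences*, 60, 022201.

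Zhao, C. and Guo, L. (2022). Towards a theoretical foundation of PID control for uncertain nonlinear systems. *Automatica*, 142, 110360.

Zhao, C., Zhu, J., and Guo, L. (2026). Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703.
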